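\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\vec}{\mathbf}
\newcommand{\lan}{\textup{\textsf{lan}}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\renewcommand{\d}{\,\mathrm{d}}

\title{Asymptotically optimal a posteriori error bounds for the block-Lanczos method with a Gaussian starting block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\vec H$ be a real symmetric $n\times n$ matrix with spectrum in a known interval, let $f$ be continuous there, and let $\vec V$ be a Gaussian $n\times b$ block.
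We determine how well $k$ exact block-Lanczos iterations can bound, with high probability, the error in approximating $f(\vec H)\vec V$.
Here $k$ is fixed, $n\to\infty$, and the spectral distribution has a limit with infinite support.
If $n^{1-2/p}\ll b\ll n^{1-2/(p+1)}$ for an integer $p\ge2$, the best bounds are exactly those implied by the first $2pk$ spectral moments.
Bounds that hold for every $\vec V$ are limited to $2k$ moments, so the Gaussian block is worth $(p-1)k$ iterations of look-ahead.
For fixed $b$ we find the optimal width of the bounds up to constants independent of $f$ and $b$.
We also give explicit bounds for finite $n$, under a condition that can be checked a posteriori.
\end{abstract}

\section{Introduction}

The block-Lanczos method for matrix function approximation (block-Lanczos-FA) approximates $f(\vec H)\vec V$ using one pass over $\vec H$ per iteration.
To stop it, one needs an error bound computed from the iterations already performed.
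Xu and Chen \cite{xc} give such a bound in terms of a contour integral, and study how its quality depends on the block size $b$.
In their experiments, which use Gaussian blocks, it becomes somewhat looser as $b$ grows.
They also discuss the usual way to obtain a sharper estimate, which is to run additional \emph{look-ahead} iterations.

This leaves open how sharp an a posteriori bound can be, and whether a larger block helps or hurts.
The standard accounting is that $k$ iterations reveal $\vec V^\T\vec H^i\vec V$ for $i\le2k$, and hence $2k$ spectral moments.
For a Gaussian block this accounting is incomplete.
An off-diagonal entry of $\vec V^\T q(\vec H)\vec V$ has mean zero and variance $\tr q(\vec H)^2$, so the sizes of these entries carry moments of degree up to $4k$.
Products of $p$ entries around a cycle carry moments of degree up to $2pk$.

In this paper we turn this information into error bounds and prove that, in the limit of large $n$, nothing more can be extracted.
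For fixed $k$ and a limiting spectral distribution with infinite support, the answer is as follows (Theorem~\ref{thm:main}).
\begin{center}
\begin{tabular}{llcc}
bound must hold for & block size & usable moments & equivalent look-ahead\\ \hline
every $\vec V$ & $b\ll n$ & $2k$ & $0$\\
Gaussian $\vec V$ & $1\ll b\ll n^{1/3}$ & $4k$ & $k$\\
Gaussian $\vec V$ & $n^{1/3}\ll b\ll n^{1/2}$ & $6k$ & $2k$\\
Gaussian $\vec V$ & $n^{1-2/p}\ll b\ll n^{1-2/(p+1)}$ & $2pk$ & $(p-1)k$
\end{tabular}
\end{center}
For fixed $b$, the optimal bounds lie between the first two rows and approach the second at the rate $1/b$.
The bounds that attain these limits use only the small matrices produced by the algorithm, and involve no contour or shift.

Most of the work is in proving optimality.
This rests on a bound for the total variation distance between the block-Lanczos data of any two nondegenerate spectra, valid for $b\le n^\alpha$ with any $\alpha<1$ (Theorem~\ref{thm:tv}).

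\subsection{Notation}

Throughout, $\vec H$ is a real symmetric $n\times n$ matrix, scaled so that its spectrum is known to lie in $[-1,1]$.
Unless stated otherwise, $\vec V\in\R^{n\times b}$ has independent standard normal entries and is independent of $\vec H$.
Arithmetic is exact.
The functions $f$ and $h>0$ are continuous on $[-1,1]$, and $\|\vec X\|_{h(\vec H)}:=\|h(\vec H)^{1/2}\vec X\|_\F$.
We write $\|\cdot\|_\infty$ for the maximum norm on $[-1,1]$, and $d_m(f)$ for the distance in this norm from $f$ to the polynomials of degree at most $m$.
The Chebyshev polynomials are $t_i(x)=\cos(i\arccos x)$.

The probability measures on $[-1,1]$ form a space $\mathcal P$, which is compact under weak convergence.
The spectral distribution $\mu_{\vec H}\in\mathcal P$ gives mass $1/n$ to each eigenvalue.
For $\nu\in\mathcal P$, let $\|\cdot\|_\nu$ be the $L^2(\nu)$ norm and set
\[
\kappa_m(\nu):=\sup_{\deg q\le m}\frac{\|q\|_\infty^2}{\|q\|_\nu^2}\ \ge\ m+1 .
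\]
This is finite if and only if the support of $\nu$ has more than $m$ points.
It is $O(m^2)$ if $\nu$ has a density bounded below on $[-1,1]$.
For $m\geq 1$, the absolute values of the Chebyshev coefficients of a polynomial $g$ of degree at most $2m$ sum to at most $5m\|g\|_\infty$. Hence
\begin{equation}\label{eqn:kappa}
\big|\kappa_m(\nu)^{-1}-\kappa_m(\nu')^{-1}\big|\le5m\max_{i\le2m}\Big|\int t_i\d(\nu-\nu')\Big| .
\end{equation}

\subsection{The block-Lanczos method and its output}

Let $\vec Q_j$ be an orthonormal basis for the range of $[\vec V,\vec H\vec V,\dots,\vec H^{j-1}\vec V]$, and let $\vec T_j=\vec Q_j^\T\vec H\vec Q_j$.

\begin{definition}
The $j$-th block-Lanczos-FA iterate and its normalized error are
\[
\lan_j(f):=\vec Q_jf(\vec T_j)\vec Q_j^\T\vec V,
\qquad
e_j(f):=\frac{\|f(\vec H)\vec V-\lan_j(f)\|_{h(\vec H)}}{\|\vec V\|_\F}.
\]
\end{definition}

The iterate is exact for polynomials of degree less than $j$ \cite{xc}.
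From this and the definition, for any polynomial $\psi$ of degree at most $j$ and any continuous $g$,
\begin{equation}\label{eqn:lan}
\lan_j(\psi)=\vec Q_j\vec Q_j^\T\psi(\vec H)\vec V,
\qquad
\|\lan_j(g\psi)\|_\F\le\|g\|_\infty\|\lan_j(\psi)\|_\F .
\end{equation}

We write $e_j(f;\nu)$ for the same error when $\vec H$ is multiplication by $x$ on $L^2(\nu)$ and $\vec V$ is the constant function $1$.
It vanishes if $\nu$ is supported on at most $j$ points. Otherwise
\[
e_j(f;\nu)^2=\int h\,(f-\pi)^2\d\nu,
\]
where $\pi$ has degree less than $j$ and interpolates $f$ at the nodes of the $j$-point Gauss rule of $\nu$.
Both $e_j(f)$ and $e_j(f;\nu)$ are Lipschitz in $f$ for the norm $\|\cdot\|_\infty$, with constant $2\|h\|_\infty^{1/2}$.

Everything computed in $k$ iterations is a function of $\vec K:=[\vec V,\vec H\vec V,\dots,\vec H^k\vec V]$.
The Gram matrix $\vec K^\T\vec K$ determines, and is determined by, the \emph{matrix moments}
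\[
Y(\vec H):=(\vec Y_0,\dots,\vec Y_{2k}),\qquad \vec Y_i:=\vec V^\T t_i(\vec H)\vec V .
\]
These can be obtained at a cost independent of $n$.
Indeed, the algorithm returns $\vec T_k$ in block-tridiagonal form, the next off-diagonal block $\vec B_k$, and the triangular factor $\vec B_0$ of $\vec V$.
Then $\vec Y_i$ is the leading block of $t_i(\vec T_{k+1})$, multiplied by $\vec B_0^\T$ and $\vec B_0$.
For $i\le2k$ this does not involve the unknown last diagonal block of $\vec T_{k+1}$.

\subsection{Past work and existing error bounds}

A posteriori bounds and estimates for Lanczos methods come from Gauss and Gauss--Radau quadrature \cite{gm,fs,mt}, from contour integrals \cite{cgmm,xc}, or from look-ahead \cite{st,er}.
None of these uses the distribution of $\vec V$.
Error estimates that do exploit random vectors are familiar in low-rank approximation \cite{hmt,et}.

Estimating $\tr\vec A^p$ from cycles in a Gaussian sketch of size $n^{1-2/p}$ is due to Li, Nguyen and Woodruff \cite{lnw}.
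Kong and Valiant \cite{kv} used this to recover spectral distributions.
Our Lemma~\ref{lem:moments} is the variant of Braverman et al.\ \cite{bcklwy}, applied to products of Chebyshev polynomials, and is not a new estimator.
The sample size lower bounds in \cite{lnw,kv} concern a single sketch $\vec V^\T\vec A\vec V$, or a bilinear analog, for specially chosen $\vec A$.

Lower bounds for Krylov methods from specially constructed spectra with matching moments appear in \cite{chewi,mmsuw}.
Related arguments are used for quantum states \cite{liu}.
The threshold $n^{1/3}$ is known from the Gaussian approximation of a Wishart matrix \cite{bder,jl}, and Ch\'etelat and Wells \cite{cw} found the whole sequence $n^{1/3},n^{1/2},n^{3/5},\dots$ for one Wishart matrix with identity covariance.
We need to compare the joint laws of $2k+1$ dependent matrices for arbitrary pairs of spectra, and we know of no earlier result that does so.
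Our proof uses three classical tools: Lindeberg replacement, Malliavin integration by parts \cite{nualart}, and the distribution of derivatives over independent summands, as in \cite{bcg}.

\section{Analysis}

We first say what counts as an a posteriori bound.
Fix $k$, $j$, $f$, $h$ and a sequence of block sizes $b=b_n$.
The case $j=k$ concerns the current iterate, and $j>k$ is a forecast.

\begin{definition}
An \emph{enclosure} is a measurable map, one for each $n$, from $\vec K$ to a pair $0\le\hat L\le\hat U\le\infty$.
It is \emph{$\delta$-valid} if $\PP(\hat L\le e_j(f)\le\hat U)\ge1-\delta$ for every $n$ and every $\vec H$.
\end{definition}

\begin{definition}
For $\mu\in\mathcal P$, let $\mathcal F_m(\mu)$ be the set of $\nu\in\mathcal P$ whose moments agree with those of $\mu$ up to degree $2m$. Put
\[
L_m:=\min_{\nu\in\mathcal F_m(\mu)}e_j(f;\nu),\qquad
U_m:=\max_{\nu\in\mathcal F_m(\mu)}e_j(f;\nu),\qquad
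W_m:=U_m^2-L_m^2 .
\]
\end{definition}

The extrema exist by Lemma~\ref{lem:lln} below.
The set $\mathcal F_m(\mu)$ consists of the measures that $m$ single-vector Lanczos iterations cannot tell apart from $\mu$.
Thus $[L_m,U_m]$ is the sharpest deterministic enclosure of the $j$-th error after $m$ such iterations.

\begin{theorem}\label{thm:main}
Fix $k,j\ge1$, $f$, $h$, $\delta\in(0,1/3)$ and $\zeta>0$, and let $b=o(n)$.
Let $\vec H_n$ have deterministic eigenvalues and Haar distributed eigenvectors.
Suppose $\mu_{\vec H_n}\to\mu$, where $\mu$ has infinite support.
Then the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] Suppose $b/n^{1-2/p}\to\infty$ and $b/n^{1-2/(p+1)}\to0$ for an integer $p\ge2$.
Some $\delta$-valid enclosure satisfies
\[
\hat L\to L_{pk},\qquad \hat U\to U_{pk}\qquad\text{in probability}.
\]
Every $\delta$-valid enclosure satisfies $\hat L\le L_{pk}+\zeta$ and $\hat U\ge U_{pk}-\zeta$ with probability at least $1-2\delta-o(1)$.

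\item[(b)] Suppose $b$ is fixed and $j\le k$.
There are $c\in(0,1/2]$ and $C$, depending only on $\mu$, $k$ and $\delta$, such that some $\delta$-valid enclosure satisfies
\[
\hat U^2-\hat L^2\le W_{2k}+\frac Cb\,W_k+\zeta
\]
with probability at least $1-\delta-o(1)$, and every $\delta$-valid enclosure satisfies
\[
\hat U^2-\hat L^2\ge W_{2k}+\frac cb\,(W_k-W_{2k})-\zeta
\]
with probability at least $1-3\delta-o(1)$.

\item[(c)] An enclosure that contains $e_j(f)$ for every $\vec H$ and every $\vec V\neq\vec 0$ satisfies $\hat L\le L_k+\zeta$ and $\hat U\ge U_k-\zeta$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

Apart from $\zeta$, both bounds in (b) are within constant factors of $W_{2k}+W_k/b$.
The enclosures constructed in (a) and (b) do not depend on $\mu$ and use the data only through $Y(\vec H)$, so their guarantees hold for any eigenvectors.
Random eigenvectors are needed only to rule out enclosures that recognize one particular matrix from its Lanczos vectors.
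Part (c) applies to any bound computed from $\vec K$ that holds for all $\vec V$, including computable forms of the bound of \cite{xc} with any contour and shift.

The lower bounds in (a) and (b) come from the following result, which holds for finite $n$.

\begin{theorem}\label{thm:tv}
Let $0<\alpha<1$, $P=\lceil5/(1-\alpha)\rceil$ and $b\le n^\alpha$.
Let $\vec H,\vec H'$ be $n\times n$ with spectra in $[-1,1]$, and suppose $\kappa_{2k}(\mu_{\vec H})$ and $\kappa_{2k}(\mu_{\vec H'})$ are at most $\kappa<\infty$.
Put
\[
\Delta_r:=\max_{i\le2kr}|\tr t_i(\vec H)-\tr t_i(\vec H')| .
\]
Then the total variation distance between the laws of the matrix moments satisfies
\[
\TV\big(Y(\vec H),Y(\vec H')\big)\le(k\kappa)^{C_\alpha}\bigg(\frac1n+\sum_{r=1}^{P-1}\Big(\frac bn\Big)^{r/2}\Delta_r\bigg),
\]
where $C_\alpha$ depends only on $\alpha$.
\end{theorem}

The scale of each term in the sum is sharp.
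If $(b/n)^{r/2}\Delta_r\to\infty$ for a fixed $r\le b$, then Lemma~\ref{lem:moments} and Chebyshev's inequality show that the distance tends to one.

\subsection{Explicit bounds}

We use two essentially known facts, which are proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:moments}
Let $i\ge1$ and $r=\lceil i/(2k)\rceil$, and suppose $r\le b\le n$.
There is an explicit polynomial $\hat m_i$ in the entries of $Y(\vec H)$ with mean $\int t_i\d\mu_{\vec H}$ and standard deviation at most
$\sigma_r:=n^{-1}(45rn/b)^{r/2}$.
\end{lemma}

\begin{lemma}\label{lem:conc}
If $\|g\|_\infty\le1$ and $x>0$, then with probability at least $1-2\cdot9^be^{-x}$,
\[
\Big\|\frac1n\vec V^\T g(\vec H)\vec V-\Big(\int g\d\mu_{\vec H}\Big)\vec I\Big\|_2\le4\sqrt{\frac xn}+\frac{4x}n .
\]
\end{lemma}

For $p\le b\le n$ and $m=pk$, define the confidence set
\[
\mathcal C_{p,\delta}:=\Big\{\nu\in\mathcal P:\ \Big|\int t_i\d\nu-\hat m_i\Big|\le\sqrt{2m/\delta}\;\sigma_{\lceil i/(2k)\rceil}\ \text{ for }1\le i\le2m\Big\}.
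\]
By Chebyshev's inequality it contains $\mu_{\vec H}$ with probability at least $1-\delta$.
Finding one of its members is a convex feasibility problem in $2m$ moments.
The next theorem shows that single-vector Lanczos on such a member tracks the block error up to iteration $pk$.

\begin{theorem}\label{thm:explicit}
Let $h=1$, $2\le p\le b\le n$, $m=pk$ and $0<\delta<1/2$.
For every $\vec H$, the following holds with probability at least $1-2\delta$.
The set $\mathcal C_{p,\delta}$ contains $\mu_{\vec H}$, and every $\nu\in\mathcal C_{p,\delta}$ for which
\[
\varepsilon:=\frac{60(45p)^{p/2}m^4\kappa_m(\nu)^2}{\sqrt\delta}\bigg(\sqrt{\frac bn}+\frac{n^{p/2-1}}{b^{p/2}}\bigg)\le1
\]
satisfies, for all continuous $f$ and all $1\le j\le pk$,
\[
|e_j(f)-e_j(f;\nu)|\le\varepsilon\,e_j(f;\nu)+6\,d_{pk}(f).
\]
\end{theorem}

The number $\varepsilon$ is computable after $k$ iterations.
By \eqref{eqn:kappa}, $\kappa_m(\nu)\le2\kappa_m(\mu_{\vec H})$ whenever $\mu_{\vec H}$ itself satisfies the condition.
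For $p=2$ the last factor in $\varepsilon$ is $\sqrt{b/n}+1/b$, so the block size need not grow with $n$.
We have not optimized the other factors.
The proof uses a deterministic comparison.

\begin{lemma}\label{lem:compare}
Let $h=1$ and $\kappa=\kappa_m(\nu)<\infty$. Suppose
\[
\Big\|\frac1n\vec V^\T t_i(\vec H)\vec V-\Big(\int t_i\d\nu\Big)\vec I\Big\|_2\le\tau\qquad(0\le i\le2m),
\]
where $20m^3\kappa^2\tau\le1$.
Then $|e_j(q)-e_j(q;\nu)|\le20m^3\kappa^2\tau\,e_j(q;\nu)$ for all $j\le m$ and all polynomials $q$ of degree at most $m$.
\end{lemma}

\begin{proof}
Put $\theta=5m\kappa\tau$, so that $m\theta\le1/4$.
For polynomials $q_1,q_2$ of degree at most $m$, the Chebyshev expansion of $q_1q_2$ gives
\begin{equation}\label{eqn:bilinear}
\Big\|\frac1n\vec V^\T(q_1q_2)(\vec H)\vec V-\Big(\int q_1q_2\d\nu\Big)\vec I\Big\|_2\le\theta\|q_1\|_\nu\|q_2\|_\nu .
\end{equation}
Let $\phi_0,\dots,\phi_m$ be the orthonormal polynomials of $\nu$, and let
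\[
\vec Z=n^{-1/2}[\phi_0(\vec H)\vec V,\dots,\phi_{j-1}(\vec H)\vec V].
\]
By \eqref{eqn:bilinear}, $\|\vec Z^\T\vec Z-\vec I\|_2\le j\theta\le1/2$ and $\|\vec Z^\T\phi_j(\vec H)\vec V\|_\F\le\theta\sqrt{jnb}$.
Since $\vec Z$ and $\vec Q_j$ have the same range, \eqref{eqn:lan} gives
\begin{equation}\label{eqn:small}
\|\lan_j(\phi_j)\|_\F\le\theta\sqrt{2jnb}.
\end{equation}

Divide $q$ by $\phi_j$ to get $q=\pi+g$, where $g=s\phi_j$ and $\deg\pi<j$. Then
\begin{equation}\label{eqn:split}
e_j(q;\nu)=\|g\|_\nu,\qquad q(\vec H)\vec V-\lan_j(q)=g(\vec H)\vec V-\lan_j(s\phi_j).
\end{equation}
To bound $s$, let $\vec J$ be the $j\times j$ Jacobi matrix of $\nu$ and let $\beta_j\le1$ be the next off-diagonal entry.
The three-term recurrence gives $1/\phi_j(x)=\beta_j[(x\vec I-\vec J)^{-1}]_{1j}$.
As $g(\vec J)=\vec 0$,
\[
s(x)=\beta_j\big[(g(x)\vec I-g(\vec J))(x\vec I-\vec J)^{-1}\big]_{1j}.
\]
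The eigenvalues of the matrix in brackets are difference quotients of $g$.
Markov's inequality for polynomials therefore gives $\|s\|_\infty\le\|g'\|_\infty\le m^2\sqrt\kappa\,\|g\|_\nu$.

By \eqref{eqn:bilinear}, $\|\vec V\|_\F^2$ and $\|g(\vec H)\vec V\|_\F^2$ equal $nb$ and $nb\|g\|_\nu^2$ up to factors in $[1-\theta,1+\theta]$.
Combining this with \eqref{eqn:lan}, \eqref{eqn:small} and \eqref{eqn:split},
\[
\big|e_j(q)-\|g\|_\nu\big|\le\big(2\theta+2m^{5/2}\sqrt\kappa\,\theta\big)\|g\|_\nu\le20m^3\kappa^2\tau\|g\|_\nu,
\]
where the last step uses $m\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Apply Lemma~\ref{lem:conc} to $t_0,\dots,t_{2m}$ with
\[
x=b\log9+\log((4m+2)/\delta)\le9bm/\delta.
\]
With probability at least $1-2\delta$, all these bounds hold and $\mu_{\vec H}\in\mathcal C_{p,\delta}$.
If $\varepsilon\le1$ then $x\le n$, so the hypothesis of Lemma~\ref{lem:compare} holds with
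\[
\tau=24\sqrt{bm/(\delta n)}+2\sqrt{2m/\delta}\,\sigma_p,\qquad 20m^3\kappa_m(\nu)^2\tau\le\varepsilon .
\]
Apply that lemma to the best approximation $q$ of $f$ of degree $m$.
Replacing $q$ by $f$ changes each of the two errors by at most $2d_m(f)$.
Hence $|e_j(f)-e_j(f;\nu)|\le4d_m(f)+\varepsilon(e_j(f;\nu)+2d_m(f))$.
\end{proof}

We also need a qualitative version that allows weights and degenerate measures.

\begin{lemma}\label{lem:lln}
Fix $j$, $f$ and $h$, and let $\nu\in\mathcal P$.
\begin{enumerate}
\item[(i)] Suppose a sequence of random pairs $(\vec H,\vec V)$, not necessarily Gaussian, satisfies
$\|n^{-1}\vec V^\T g(\vec H)\vec V-(\int g\d\nu)\vec I\|_2\to0$ in probability for every continuous $g$.
Then $e_j(f)\to e_j(f;\nu)$ in probability.
The hypothesis holds if $\vec V$ is Gaussian, $b=o(n)$ and $\mu_{\vec H}\to\nu$.
\item[(ii)] The map $\nu\mapsto e_j(f;\nu)$ is continuous on $\mathcal P$.
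For Gaussian $\vec V$ with $b=o(n)$, we have $e_j(f)-e_j(f;\mu_{\vec H})\to0$ in probability, uniformly in $\vec H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lipschitz continuity we may assume $f$ is a polynomial.
If the support of $\nu$ has more than $j$ points, let $\psi=\phi_j$.
Otherwise let $\psi$ be the monic polynomial whose zeros are the support points.
In both cases $\|\lan_j(\psi)\|_\F/\sqrt{nb}\to0$.
In the first case this is \eqref{eqn:small} with $m=j$, and in the second it follows from \eqref{eqn:lan} and $\|\psi\|_\nu=0$.
Write $f=\pi+s\psi$ with $\deg\pi<\deg\psi$.
As in \eqref{eqn:split}, the error is $(s\psi)(\vec H)\vec V-\lan_j(s\psi)$, and the second term is negligible by \eqref{eqn:lan}.
So $e_j(f)^2\to\int h(s\psi)^2\d\nu=e_j(f;\nu)^2$.
The claim about Gaussian $\vec V$ follows from Lemma~\ref{lem:conc}.

(ii) Let $\nu_l\to\nu$.
By (i) with $b=1$, we can choose matrices of increasing size whose spectral distributions tend to $\nu$ and whose errors differ from $e_j(f;\nu_l)$ by $o(1)$ in probability.
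By (i) again these errors tend to $e_j(f;\nu)$, which proves continuity.
If uniformity failed along a sequence of matrices, a subsequence with convergent spectral distributions would contradict (i) and continuity.
\end{proof}

\subsection{Spectra that cannot be distinguished}

We now prove Theorem~\ref{thm:tv}. Put $k'=2k+1$.
Let $\mathcal E$ be the space of tuples $\Theta=(\Theta_0,\dots,\Theta_{2k})$ of symmetric $b\times b$ matrices, with the Frobenius inner product.
For $x\in[-1,1]$ and $\vec v\in\R^b$, write
\[
\Theta(x):=\sum_{i=0}^{2k}t_i(x)\Theta_i,\qquad
y(x,\vec v):=\big(t_i(x)\vec v\vec v^\T\big)_{i=0}^{2k}\in\mathcal E,
\]
so that $\langle\Theta,y(x,\vec v)\rangle=\vec v^\T\Theta(x)\vec v$.
If $\vec H$ has eigenvalues $\lambda_l$, then $Y(\vec H)$ has the law of $\sum_ly(\lambda_l,\vec v_l)$, where the $\vec v_l$ are independent standard Gaussian vectors.

The first step bounds the Fisher information of such a sum.
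It requires the number of terms to exceed only a multiple of $b$, although the dimension of $\mathcal E$ grows like $b^2$.

\begin{lemma}\label{lem:score}
Suppose the empirical measure of $x_1,\dots,x_N\in[-1,1]$ has $\kappa_{2k}\le\kappa$, and let $Z=\sum_{l=1}^Ny(x_l,\vec v_l)$.
There is a constant $C$, bounded by a fixed power of $k\kappa$, with the following property.
If $N\ge Cb$, there is an $\mathcal E$-valued function $S$ of $Z$ such that, for all $A\in\mathcal E$ and $F\in C_c^\infty(\mathcal E)$,
\[
\EE\langle A,\nabla F(Z)\rangle=\EE\big[F(Z)\langle A,S\rangle\big],
\qquad
\EE\langle A,S\rangle^2\le C\|A\|^2/N .
\]
\end{lemma}

\begin{proof}
All constants $C$ below are bounded by fixed powers of $k\kappa$.
View $Z$ as a function of $v=(\vec v_1,\dots,\vec v_N)\in\R^{Nb}$.
Its Jacobian $J_v$ is linear in $v$, and
\[
J_vz=\sum_l\big(t_i(x_l)(\vec v_l\vec z_l^\T+\vec z_l\vec v_l^\T)\big)_{i=0}^{2k},
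\qquad
J_v^\T A=\big(2A(x_l)\vec v_l\big)_{l=1}^N .
\]
Let $s=\min_{\|A\|=1}\|J_v^\T A\|$. We first show that
\begin{equation}\label{eqn:negmom}
\EE s^{-4}\le C/N^2 .
\end{equation}
Identify $a\in\R^{k'b}$ with the $\R^b$-valued polynomial $a(x)$ that has these Chebyshev coefficients.
Define $\vec Ma=N^{-1/2}(a(x_l)^\T\vec v_l)_{l\le N}$.
Treating the columns of $A(x)$ separately gives $s\ge2\sqrt N\sigma_{\min}(\vec M)$.

For a unit vector $a$ we have $\|a(x)\|^2\le k'$.
Also $N^{-1}\sum_l\|a(x_l)\|^2\ge1/(2\kappa)$, because the squared maximum norm of a polynomial is at least half the sum of its squared Chebyshev coefficients.
Hence $\|a(x_l)\|^2\ge1/(4\kappa)$ for at least $\gamma N$ indices, where $\gamma=1/(4\kappa k')$.
The bound $\PP(\chi^2_d\le\xi d)\le(e\xi)^{d/2}$ then gives
\[
\PP(\|\vec Ma\|\le2\eta)\le(C\eta)^{\gamma N}\qquad(0<\eta\le1/C).
\]
Moreover $\|\vec M\|_2\le\sqrt{k'/N}\,\|[\vec v_1,\dots,\vec v_N]\|_2$, so $\EE\|\vec M\|_2^8\le C$.
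If $\sigma_{\min}(\vec M)\le\eta$ and $\|\vec M\|_2\le1/\eta$, then some point $a$ of an $\eta^2$-net of the unit sphere has $\|\vec Ma\|\le2\eta$. Thus
\[
\PP(\sigma_{\min}(\vec M)\le\eta)\le C\eta^8+(3/\eta^2)^{k'b}(C\eta)^{\gamma N}.
\]
We may assume $\gamma N\ge\max(4k'b,32)$.
The last term is then at most $(2C\sqrt\eta)^{\gamma N}$, which is at most $\eta^8$ when $\eta\le(2C)^{-4}$.
After enlarging $C$, we have $\PP(\sigma_{\min}(\vec M)\le\eta)\le C\eta^8$ for all $\eta>0$. This proves \eqref{eqn:negmom}.

Now fix a unit $A$ and $\epsilon>0$. With $J=J_v$, put
\[
\Gamma=JJ^\T+\epsilon I,\qquad B=\Gamma^{-1}A,\qquad u=J^\T B .
\]
Then $\|B\|\le s^{-2}$ and $\|u\|\le\|J^\T\Gamma^{-1}\|_2\le s^{-1}$.
The vector field $v\mapsto u$ is smooth and bounded, and its derivative in the direction $z$ is
\[
(I-J^\T\Gamma^{-1}J)\,J_z^\T B-J^\T\Gamma^{-1}J_zu .
\]
The operator in parentheses is a contraction.
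The maps $z\mapsto J_z^\T B$ and $z\mapsto J_zu$ have squared Frobenius norms at most $4k'N\|B\|^2$ and $4k'b\|u\|^2$.
Therefore $\|\nabla u\|_\F^2\le8k'(N+b)s^{-4}$.
The Gaussian divergence $\xi=\langle v,u\rangle-\operatorname{div}u$ satisfies $\EE\xi^2\le\EE\|u\|^2+\EE\|\nabla u\|_\F^2$ \cite[Proposition~1.3.1]{nualart}.
By \eqref{eqn:negmom}, $\EE\xi^2\le C/N$.

Gaussian integration by parts gives $\EE\langle Ju,\nabla F(Z)\rangle=\EE[F(Z)\xi]$.
As $\epsilon\to0$, we have $Ju\to A$ almost surely, and $\|Ju\|\le1$. Hence
\[
|\EE\langle A,\nabla F(Z)\rangle|\le(C/N)^{1/2}\big(\EE F(Z)^2\big)^{1/2}.
\]
By the Riesz representation theorem, this functional of $F$ is represented by a unique square-integrable function of $Z$, of norm at most $(C/N)^{1/2}$.
By uniqueness that function is linear in $A$, so it has the form $\langle A,S\rangle$.
\end{proof}

We will replace the eigenvalues of $\vec H$ by those of $\vec H'$ one at a time.
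Bounding each replacement separately would lose the cancellation expressed by small $\Delta_r$.
Instead we choose the order so that the moments stay within a bounded distance of a straight line, and we absorb the deviation into the test function.

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Here $C$ denotes quantities bounded by a power of $k\kappa$ whose exponent depends only on $\alpha$.
Because of the term $1/n$, we may assume $n\ge C$.

\emph{Step 1: the path.}
The Steinitz lemma \cite{gs} states that vectors of norm at most one in a $d$-dimensional normed space, with sum zero, can be ordered so that every partial sum has norm at most $d$.
Apply it in the maximum norm to the vectors $(t_i(\lambda_l)-\int t_i\d\mu_{\vec H})_{i=1}^{2kP}$.
We obtain an ordering of the eigenvalues of $\vec H$ for which
\begin{equation}\label{eqn:steinitz}
\Big|\sum_{a=1}^lt_i(\lambda_a)-l\int t_i\d\mu_{\vec H}\Big|\le4kP\qquad(l\le n,\ i\le2kP).
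\end{equation}
Order the eigenvalues $\lambda_l'$ of $\vec H'$ in the same way.

List all these eigenvalues as $x_1,\dots,x_{2n}$, and give them weights $\omega_a(u)$, $0\le u\le n$, as follows.
For $u\in[l-1,l]$, the points $\lambda_1',\dots,\lambda_{l-1}'$ and $\lambda_{l+1},\dots,\lambda_n$ have weight one.
The point $\lambda_l$ has weight $l-u$, the point $\lambda_l'$ has weight $u-l+1$, and the others have weight zero.
With independent standard Gaussian $\vec v_a$, put
\[
Y_u=\sum_{a=1}^{2n}\omega_a(u)\,y(x_a,\vec v_a).
\]
At $u=0$ and $u=n$ this has the law of $Y(\vec H)$ and $Y(\vec H')$, respectively.

\emph{Step 2: smoothing.}
For a homogeneous polynomial $Q$ of degree $r$ on $\mathcal E$, let $|Q|$ be the least Euclidean norm of a tensor $\mathcal T$ with $Q(\Theta)=\langle\mathcal T,\Theta^{\otimes r}\rangle$.
For a polynomial with homogeneous parts $Q_r$, put $\|Q\|_*=\sum_rn^{-r/2}|Q_r|$.
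Both norms are submultiplicative.
Let $Q(\partial)$ be the differential operator obtained by substituting the gradient for $\Theta$.
We claim that
\begin{equation}\label{eqn:smooth}
|\EE\,(Q(\partial)F)(Y_u)|\le C\|Q\|_*
\end{equation}
whenever $\deg Q\le2P$, $F\in C_c^\infty(\mathcal E)$ and $|F|\le1$.
We also claim that this holds conditionally on the two vectors $\vec v_a$ whose weights are changing at time $u$, in which case $Q$ may depend on them.

One of the two runs of eigenvalues with weight one has length at least $(n-1)/2$.
Choose in it $2P$ disjoint groups of $N=\lfloor n/(5P)\rfloor$ consecutive eigenvalues.
By \eqref{eqn:steinitz} and \eqref{eqn:kappa}, each group has $\kappa_{2k}\le2\kappa$.
Since $b\le n^\alpha$ and $n\ge C$, Lemma~\ref{lem:score} applies to each group and gives independent $S_1,\dots,S_{2P}$.
Condition on all vectors outside the groups, and integrate by parts once in each of the first $r$ groups.
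If $\mathcal T$ is the least-norm tensor representing $Q_r$, this gives
\[
\EE\,(Q_r(\partial)F)(Y_u)=\EE\big[F(Y_u)\langle\mathcal T,S_1\otimes\dots\otimes S_r\rangle\big].
\]
By independence, the second moment matrix of $S_1\otimes\dots\otimes S_r$ is a Kronecker product, of norm at most $(C/N)^r$.
The Cauchy--Schwarz inequality proves both claims.

\emph{Step 3: the correction.}
Define the following polynomials in $\Theta$:
\[
\Psi_u=\sum_{r=1}^{P-1}\frac{2^{r-1}}r\sum_a\omega_a(u)^r\tr\Theta(x_a)^r,
\qquad
D=\Psi_n-\Psi_0,
\qquad
R_u=\Psi_0+\frac unD-\Psi_u .
\]
The first is the truncated cumulant generating function of $Y_u$.
Let $G_u$ be the sum of the terms of degree less than $P$ in $\exp(R_u)$. Note that $G_0=G_n=1$.

For any signed measure $\rho$ on $[-1,1]$,
\begin{equation}\label{eqn:trace}
\Big|\int\tr\Theta(x)^r\d\rho(x)\Big|\le(k'b)^{r/2}\max_{i\le2kr}\Big|\int t_i\d\rho\Big|,
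\end{equation}
where the left side is the norm from Step 2.
To see this, expand in the $(k')^r$ forms $\tr(\Theta_{i_1}\cdots\Theta_{i_r})$.
On arbitrary $b\times b$ matrices, these forms have disjointly supported tensors with $b^r$ unit entries each, and restriction to symmetric matrices does not increase the norm.
Their coefficients are $\int t_{i_1}\cdots t_{i_r}\d\rho$, and $t_{i_1}\cdots t_{i_r}$ is a convex combination of $t_0,\dots,t_{2kr}$.

By \eqref{eqn:trace},
\begin{equation}\label{eqn:D}
\|D\|_*\le C\sum_{r<P}(b/n)^{r/2}\Delta_r .
\end{equation}
By \eqref{eqn:steinitz}, the Chebyshev moments up to degree $2kP$ of the measure with masses $\omega_a(u)^r$ at the points $x_a$ are within $C$ of those of $(n-u)\mu_{\vec H}+u\mu_{\vec H'}$.
So the degree $r$ part of $R_u$ has norm at most $Cb^{r/2}$.
The same then holds for $G_u$, by submultiplicativity.
It also holds for the derivative $\dot R_u=D/n-\dot\Psi_u$, because $\Delta_r\le2n$ and only two weights change at a time.
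Finally, $\dot G_u$ consists of the terms of degree less than $P$ in $\dot R_uG_u$. Therefore
\begin{equation}\label{eqn:G}
\|G_u\|_*\le C,\qquad\|\dot G_u-\dot R_uG_u\|_*\le C(b/n)^{P/2}.
\end{equation}

\emph{Step 4: differentiating along the path.}
Fix $F\in C_c^\infty(\mathcal E)$ with $|F|\le1$, and write $[Q]_u=\EE\,(Q(\partial)F)(Y_u)$, where $Q$ may depend on the $\vec v_a$.
For noninteger $u$,
\[
\frac{\mathrm d}{\mathrm du}[G_u]_u=[\dot G_u]_u+\sum_a\dot\omega_a\big[\vec v_a^\T\Theta(x_a)\vec v_a\,G_u\big]_u .
\]
Gaussian integration by parts in $\vec v_a$ gives, for $r\ge1$,
\[
\big[\vec v_a^\T\Theta(x_a)^r\vec v_a\,G_u\big]_u
=\big[\tr(\Theta(x_a)^r)\,G_u\big]_u+2\omega_a\big[\vec v_a^\T\Theta(x_a)^{r+1}\vec v_a\,G_u\big]_u .
\]
Apply this for $r=1,\dots,P-1$.
The trace terms add up to $[\dot\Psi_uG_u]_u$, and $\dot\Psi_u=D/n-\dot R_u$. Hence
\[
\frac{\mathrm d}{\mathrm du}[G_u]_u
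=\frac1n[DG_u]_u+[\dot G_u-\dot R_uG_u]_u
+\sum_a\dot\omega_a(2\omega_a)^{P-1}\big[\vec v_a^\T\Theta(x_a)^P\vec v_a\,G_u\big]_u .
\]
All polynomials here have degree at most $2P$.
Counting coefficients as in \eqref{eqn:trace} shows that the polynomial $\vec v^\T\Theta(x)^P\vec v$ has norm at most $C\|\vec v\|^2b^{(P-1)/2}$.
The last sum has two nonzero terms and $\EE\|\vec v_a\|^2=b$.
By the conditional form of \eqref{eqn:smooth}, its absolute value is at most $C\sqrt b\,(b/n)^{P/2}$.
Bound the other two terms by \eqref{eqn:smooth} and \eqref{eqn:G}, and integrate over $[0,n]$:
\[
|\EE F(Y(\vec H'))-\EE F(Y(\vec H))|\le C\|D\|_*+Cn\sqrt b\,(b/n)^{P/2}.
\]
The last term is at most $C/n$ by the choice of $P$.
Taking the supremum over $F$ and using \eqref{eqn:D} completes the proof.
\end{proof}

\subsection{Proof of the main theorem}

Write $c_m(\nu)=(\int t_i\d\nu)_{i=1}^{2m}$.
If $\mu$ has infinite support, then $c_m(\mu)$ is an interior point of the convex set $c_m(\mathcal P)$.
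Otherwise a supporting hyperplane would give a nonzero polynomial that is nonnegative on $[-1,1]$ and has $\mu$-integral zero.

\begin{lemma}\label{lem:match}
Suppose $\mu_{\vec H_n}\to\mu$, where $\mu$ has infinite support, and let $\nu\in\mathcal F_m(\mu)$.
There are $\nu_n\in\mathcal F_m(\mu_{\vec H_n})$ with $\nu_n\to\nu$.
There are also $n\times n$ matrices $\vec H_n'$ with $\mu_{\vec H_n'}\to\nu$ and $|\tr t_i(\vec H_n)-\tr t_i(\vec H_n')|\le4m$ for $i\le2m$.
\end{lemma}

\begin{proof}
Let $z_n=c_m(\mu_{\vec H_n})-c_m(\mu)$, and choose positive $s_n\to0$ with $z_n/s_n\to0$.
For large $n$ there is $\rho_n\in\mathcal P$ with $c_m(\rho_n)=c_m(\mu)+z_n/s_n$.
Take $\nu_n=(1-s_n)\nu+s_n\rho_n$, and take $\nu_n=\mu_{\vec H_n}$ for the remaining $n$.
Let the eigenvalues of $\vec H_n'$ be the quantiles of $\nu_n$ at the levels $(l-\frac12)/n$.
For every $i$, the difference $|\tr t_i(\vec H_n')-n\int t_i\d\nu_n|$ is at most the total variation of $t_i$, which is $2i$.
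\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Construction.}
By Lemma~\ref{lem:lln}(ii), there are $\zeta_n\to0$ such that, for every $\vec H$, we have $|e_j(f)-e_j(f;\mu_{\vec H})|\le\zeta_n$ with probability at least $1-\delta/2$.
For $\delta_n\le\delta/2$, put $\mathcal C=\mathcal C_{p,\delta_n}$ and
\[
\hat L=\max\Big\{0,\ \min_{\nu\in\mathcal C}e_j(f;\nu)-\zeta_n\Big\},
\qquad
\hat U=\max_{\nu\in\mathcal C}e_j(f;\nu)+\zeta_n .
\]
If $\mathcal C$ is empty or undefined, return $[0,\infty]$. This enclosure is $\delta$-valid.
With probability at least $1-\delta_n$ we have $\mu_{\vec H_n}\in\mathcal C$, and then
\[
\mathcal F_{pk}(\mu_{\vec H_n})\subseteq\mathcal C\subseteq\mathcal C_n^+ .
\]
Here $\mathcal C_n^+$ is the deterministic set of measures whose Chebyshev moments differ from those of $\mu_{\vec H_n}$ by at most twice the radii that define $\mathcal C$.

\emph{Existence in (a).}
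Here $\sigma_p\to0$. Take $\delta_n=\min(\delta/2,\sigma_p)$, so that $\delta_n$ and all the radii tend to zero.
Every limit point of measures in $\mathcal C_n^+$ then lies in $\mathcal F_{pk}(\mu)$.
By Lemma~\ref{lem:match}, every member of $\mathcal F_{pk}(\mu)$ is a limit of members of $\mathcal F_{pk}(\mu_{\vec H_n})$.
Compactness and continuity give $\hat L\to L_{pk}$ and $\hat U\to U_{pk}$ in probability.

\emph{Existence in (b).}
Take $\delta_n=\delta/2$.
If $b=1$, use $p=1$. All radii tend to zero, so the squared width $\hat U^2-\hat L^2$ is at most $W_k+o(1)$ on the event above.
If $b\ge2$, use $p=2$.
Since $\sigma_1\to0$ and $\sigma_2=90/b$, every limit point $\nu$ of measures in $\mathcal C_n^+$ lies in $\mathcal F_k(\mu)$, and $z=c_{2k}(\nu)-c_{2k}(\mu)$ has norm at most $C_1/b$.
As $c_{2k}(\mu)$ is interior, for $s=C_2/b$ there is $\nu'\in\mathcal P$ with $c_{2k}(\nu')=c_{2k}(\mu)-z/s$.
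Here $C_1,C_2$ depend only on $\mu,k,\delta$.
Then $\nu'\in\mathcal F_k(\mu)$ and $\nu'':=(\nu+s\nu')/(1+s)\in\mathcal F_{2k}(\mu)$.

Because $j\le k$, all measures in $\mathcal F_k(\mu)$ have the same $j$-point Gauss rule.
So $e_j(f;\cdot)^2$ is affine on $\mathcal F_k(\mu)$.
From $\nu=\nu''+s(\nu''-\nu')$ we get
\[
L_{2k}^2-sW_k\le e_j(f;\nu)^2\le U_{2k}^2+sW_k,
\]
which gives the stated bound.

\emph{Transfer between spectra.}
Let $\vec H_n'$ also have Haar eigenvectors, with $\mu_{\vec H_n'}\to\nu$, and put $\tau_n=\TV(Y(\vec H_n),Y(\vec H_n'))$.
For either matrix, $\vec K$ has the same law as $\vec O\vec K$, where $\vec O$ is an independent Haar orthogonal matrix.
The conditional law of $\vec O\vec K$ given $\vec K$ depends only on $\vec K^\T\vec K$.
So the two laws of $\vec K$ are within $\tau_n$ in total variation.
Under $\vec H_n'$, validity and Lemma~\ref{lem:lln}(i) give $\hat U\ge e_j(f;\nu)-\zeta$ with probability at least $1-\delta-o(1)$.
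Therefore, under $\vec H_n$ and for every $\zeta>0$,
\begin{equation}\label{eqn:transfer}
\PP\big(\hat U\ge e_j(f;\nu)-\zeta\big)\ge1-\delta-\tau_n-o(1).
\end{equation}
The same bound holds for the event $\hat L\le e_j(f;\nu)+\zeta$.

\emph{Optimality in (a).}
Let $\nu\in\mathcal F_{pk}(\mu)$, and take the eigenvalues of $\vec H_n'$ from Lemma~\ref{lem:match} with $m=pk$.
By \eqref{eqn:kappa} and $p\ge2$, both spectra have $\kappa_{2k}\le2\kappa_{2k}(\mu)$ for large $n$.
We have $\Delta_r\le4pk$ for $r\le p$, and $\Delta_r\le2n$ for all $r$.
Theorem~\ref{thm:tv} with $\alpha=1-2/(p+1)$ gives
\[
\tau_n=O\big(\sqrt{b/n}+n(b/n)^{(p+1)/2}\big)\to0 .
\]
Apply \eqref{eqn:transfer} to a maximizer of $e_j(f;\cdot)$ in $\mathcal F_{pk}(\mu)$, and its counterpart to a minimizer.

\emph{Optimality in (b).}
Let $\nu_1$ and $\nu_2$ maximize $e_j(f;\cdot)$ over $\mathcal F_k(\mu)$ and $\mathcal F_{2k}(\mu)$, respectively.
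Put $\nu=s\nu_1+(1-s)\nu_2$ with $s=c/b\le1/2$. Then $\nu\in\mathcal F_k(\mu)$ and
\[
\kappa_{2k}(\nu)\le2\kappa_{2k}(\mu),\qquad e_j(f;\nu)^2=sU_k^2+(1-s)U_{2k}^2 .
\]
Use Lemma~\ref{lem:match} with $m=k$, so that $\Delta_1\le4k$ and $\Delta_2\le(2s+o(1))n$.
Apply Theorem~\ref{thm:tv} with $\alpha=1/2$ and $\kappa=3\kappa_{2k}(\mu)$.
As $b$ is fixed, only the term $r=2$ survives in the limit.
Thus $\tau_n\le C_3c+o(1)$, where $C_3$ depends only on $\mu$ and $k$.
Choose $c\le\delta/(2C_3)$.
Now apply \eqref{eqn:transfer}, repeat with minimizers, and subtract the squared bounds.
Since $\zeta$ in \eqref{eqn:transfer} is arbitrary, this proves the claim.

\emph{Part (c).}
Let $\nu\in\mathcal F_k(\mu)$ have finite support. Such measures are dense in $\mathcal F_k(\mu)$, because Gauss rules converge weakly.
Let $\rho$ be the $(2k+1)$-point Gauss rule of $\mu$, let $\phi_i$ be the orthonormal polynomials of $\mu$, and put
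\[
\vec D(x)=-\vec I+\frac1n\sum_{i=0}^{2k}\phi_i(x)\,\vec V^\T\phi_i(\vec H_n)\vec V .
\]
By Lemma~\ref{lem:conc}, $\max_{|x|\le1}\|\vec D(x)\|_2\to0$ in probability.
Fix $s\in(0,1)$.
With probability $1-o(1)$, the matrix-valued measure $n[(1-s)\vec I\,\nu+(s\vec I+\vec D)\rho]$ has positive semidefinite masses $\vec M_a$ at a fixed finite set of points $x_a$.
For $i\le2k$ it integrates $\phi_i$ to $\vec V^\T\phi_i(\vec H_n)\vec V$.

Let $\vec H'=\bigoplus_ax_a\vec I_b$, let $\vec V'$ have the blocks $\vec M_a^{1/2}$, and pad both with zeros to dimension $n$.
This pair has the same matrix moments as $(\vec H_n,\vec V)$.
After an orthogonal change of basis it has the same $\vec K$, so its error lies in $[\hat L,\hat U]$.
By Lemma~\ref{lem:lln}(i), that error tends to $e_j(f;(1-s)\nu+s\rho)$.
Taking $s$ small and $\nu$ close to a maximizer or minimizer proves (c).
\end{proof}

\subsection{Quadratic forms}

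The proof of Theorem~\ref{thm:main}(a) uses no property of $e_j(f)$ other than Lemma~\ref{lem:lln}.
That lemma also holds for $\tr(\vec V^\T f(\vec H)\vec V)/(nb)$, with the limit $\int f\d\nu$.
So, under the hypotheses of (a) and allowing negative endpoints, the optimal enclosure of this quadratic form tends to the range of $\int f\d\nu$ over $\mathcal F_{pk}(\mu)$.
This range has length at most $2d_{2pk}(f)$.
In comparison, the block Gauss rule $\vec V^\T\lan_k(f)$ is in general exact only up to degree $2k-1$.

\section{Examples}

\subsection{Linear systems}

Let $w<-1$, $f(x)=1/(x-w)$, $h(x)=x-w$ and $j=k$, so that $e_k(f)$ is the energy norm error of block conjugate gradients.
Expanding the square shows that $e_k(f;\nu)^2$ is the error of the $k$-point Gauss rule for $\int f\d\nu$.
For $m\ge k$, it follows that $W_m$ is the length of the range of $\int f\d\nu$ over $\mathcal F_m(\mu)$.

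Take $\mu$ to be the arcsine law, and write $w=-(\varrho+\varrho^{-1})/2$ with $0<\varrho<1$.
For $i\ge1$, the $i$-th Chebyshev coefficient of $f$ is $a(-\varrho)^i$, where $a=2/\sqrt{w^2-1}$.
This gives $e_k(f;\mu)^2=a\varrho^{2k}/(1+\varrho^{2k})$.
The measures $(1\pm t_{2m+1})\mu$ lie in $\mathcal F_m(\mu)$, so $W_m\ge a\varrho^{2m+1}$.
Also $W_m\le2d_{2m}(f)\le2a\varrho^{2m+1}/(1-\varrho)$. Hence, for $p\ge1$,
\[
\varrho\cdot\varrho^{2(p-1)k}\le\frac{W_{pk}}{e_k(f;\mu)^2}\le\frac{4\varrho}{1-\varrho}\,\varrho^{2(p-1)k}.
\]
In the limit $n\to\infty$, an enclosure valid for every $\vec V$ therefore leaves a relative uncertainty of at least $\varrho$ in the squared error, at every iteration.
With a Gaussian block whose size grows, however slowly, the optimal relative uncertainty decays geometrically in $k$.
Each threshold $b\approx n^{1-2/p}$ improves the rate of decay.

\subsection{Impact of block size}

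The constants in Theorem~\ref{thm:explicit} are large.
For the current iterate there is a simpler estimate whose limiting accuracy does not depend on $k$ or $\mu$.
Let $h=1$ and let $q$ be the best approximation to $f$ of degree at most $2k$, so that $|e_k(f)-e_k(q)|\le2d_{2k}(f)$.
Let $\hat\pi$ interpolate $q$ at the $k$ Gauss nodes determined by the Chebyshev moments $\tr\vec Y_i/\tr\vec Y_0$.
The matrix $\vec R=\vec V^\T(q-\hat\pi)(\vec H)\vec V$ is a known combination of $\vec Y_0,\dots,\vec Y_{2k}$. Put
\[
\hat e^{\,2}:=\frac1{nN}\sum_{a<c}\vec R_{ac}^2,\qquad N=\binom b2 .
\]

\begin{proposition}
Fix $k$ and $b\ge2$, and suppose $\deg q\ge k$.
If $\mu_{\vec H_n}\to\mu$, where $\mu$ has infinite support, then $\hat e^{\,2}/e_k(q)^2$ converges in distribution to $\chi_N^2/N$.
\end{proposition}

\begin{proof}
By Lyapunov's central limit theorem, the entries $n^{-1/2}(\vec Y_i)_{ac}$ with $a<c$ converge jointly to centered Gaussians.
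The limits are independent for different pairs $(a,c)$, and have covariances $\int t_it_{i'}\d\mu$ within a pair.
By Lemma~\ref{lem:conc}, $\hat\pi$ converges in probability to the interpolant $\pi$ of $q$ at the Gauss nodes of $\mu$.
So the $N$ numbers $n^{-1/2}\vec R_{ac}$ converge to independent Gaussians of variance $\|q-\pi\|_\mu^2=e_k(q;\mu)^2>0$.
Lemma~\ref{lem:lln}(i) completes the proof.
\end{proof}

The limiting relative standard deviation of $\hat e$ is about $1/\sqrt{b(b-1)}$, which is roughly $13\%$ for $b=8$ and $6\%$ for $b=16$.

\section{Conclusion and outlook}

For large matrices, a Gaussian block makes the block-Lanczos error easier to bound.
With $k$ fixed and a nondegenerate limiting spectrum, we identified the optimal a posteriori bounds exactly for growing block sizes between the thresholds $n^{1-2/p}$, and up to constants for fixed block sizes.

Several cases remain open.
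We do not treat $kb$ comparable to $n$, where blocking also accelerates convergence, and we do not find the exact optimal enclosure at the thresholds.
We require $f$ to be continuous on an interval containing the spectrum, which excludes the sign function of an indefinite matrix.
Finally, the analysis assumes exact arithmetic, and the estimators have not been tested numerically.

\appendix
\section{Proofs of known results}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
For $i>2k$ we have $t_i=2t_{2k}t_{i-2k}-t_{|i-4k|}$.
By induction, $t_i$ is a combination of products $t_{i_1}\cdots t_{i_r}$ with all $i_s\le2k$, whose coefficients have absolute sum at most $3^{r-1}$.
Fix one such product and put $\vec A_s=t_{i_s}(\vec H)$.
Take disjoint groups $\vec V_1,\dots,\vec V_r$ of $\beta=\lfloor b/r\rfloor\ge b/(2r)$ columns of $\vec V$, and set $\vec V_{r+1}=\vec V_1$.
With $\vec D_s=\beta^{-1}\vec V_s\vec V_s^\T-\vec I$, let
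\[
X:=\beta^{-r}\tr\prod_{s=1}^r\vec V_s^\T\vec A_s\vec V_{s+1}=\tr\prod_{s=1}^r(\vec I+\vec D_s)\vec A_s .
\]
Each factor in the first product is a submatrix of some $\vec Y_{i_s}$.
The $\vec D_s$ are independent and centered, so $\EE X=\tr(\vec A_1\cdots\vec A_r)$.
Moreover $\EE\langle\vec D_s,\vec M\rangle^2\le2\|\vec M\|_\F^2/\beta$ for every matrix $\vec M$.

Expanding the second product gives uncorrelated terms.
A term with $l\ge1$ of the $\vec D_s$ has the form $\tr(\vec D_{s_1}\vec M_1\cdots\vec D_{s_l}\vec M_l)$ with $\|\vec M_a\|_2\le1$.
It is a multilinear form whose tensor has norm $\prod_a\|\vec M_a\|_\F\le n^{l/2}$, so its variance is at most $(2n/\beta)^l$.
Hence $\operatorname{Var}X\le(1+2n/\beta)^r\le(5rn/b)^r$.
The corresponding combination $\hat m_i$ of the estimators $X/n$ has standard deviation at most $3^{r-1}n^{-1}(5rn/b)^{r/2}\le\sigma_r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
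A standard normal variable $\xi$ satisfies $\log\EE e^{s(\xi^2-1)}\le s^2/(1-2|s|)$ for $|s|<1/2$.
For a unit vector $\vec a\in\R^b$, the vector $\vec V\vec a$ is standard Gaussian.
Chernoff's bound, as in \cite{lm}, gives
\[
|\vec a^\T\vec V^\T g(\vec H)\vec V\vec a-\tr g(\vec H)|\le2\sqrt{nx}+2x
\]
with probability at least $1-2e^{-x}$.
The unit sphere has a $1/4$-net with at most $9^b$ points.
The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net, so a union bound gives the result.
\end{proof}

\end{document}
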